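# The Area–Time Cost of Checking the Last Bit in Floating Point Multiplication and Division

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We ask whether a correctly rounded p-bit product or quotient can be checked more cheaply than a product can be computed. In Thompson's VLSI model, with each input bit entering once at a place and time fixed in advance, we show that it cannot. Every checker, even a randomized one with error 1/3, needs area × time² = Ω(p²). A constant number of untrusted rounding bits from the floating point unit does not help. The cost comes from results near a rounding boundary. If errors up to ½ + 2⁻ᵍ units in the last place are tolerated, with log p ≤ g ≤ p, then Θ(g) bits of memory are necessary and sufficient for a randomized checker that makes one pass in a fixed order. All bounds are asymptotic.*

## 1 Introduction

This paper concerns the cost of checking the multiplier and divider of a floating point unit (FPU). The checker sees two operands and a rounded result, and it must decide whether the result is right.

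Reduced precision checking (RPC), extended to a complete FPU by Zhang, Nathan, and Sorin [1], repeats each operation at a lower precision and allows a small discrepancy. It saves hardware by letting small errors pass. Integer multiplication needs no such compromise, because residues modulo a short random prime expose any error with high probability. Zhang et al. note that they could not determine how the floating point residue checker of Lipetz and Schwarz [2] deals with rounding. They guess that the FPU hands it rounding information.

This suggests a question. *Can any checker, however it is randomized and laid out, catch a misrounded last bit for much less than the cost of duplication?*

Earlier results do not decide this. First, lower bounds for *computing* a product [5][8] do not apply to a checker, which is given the answer. Second, lower bounds for *verifying* an integer product [7][9] need determinism or a very small error probability, and they fail at constant error [8]. Third, the small-memory randomized algorithm for the middle bit of a product [10] may read each input bit logarithmically many times.

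Our contributions are as follows.

- We prove that exact checking of multiplication or division needs area × time² $=\Omega(p^2)$, for every layout in which each input bit enters once, at a fixed place and time. This is the order of an optimal multiplier [5][6].
- We locate this cost. With a tolerance of $\frac12+2^{-g}$ units in the last place, the optimal memory for one pass in a fixed order is $\Theta(g)$, for $\log p\le g\le p$. For $g=O(\log p)$, area × time² drops to $p\,(\log p)^{O(1)}$.
- We extend the lower bound to checkers that receive untrusted rounding information from the FPU.

Our constants are poor, so the results give no numerical bound for 32-bit or 64-bit hardware. We prove no lower bound for square root.

## 2 Background and Notation

### 2.1 Floating Point Format

Numbers are normalized and have $p$ significand bits, of which $n=p-1$ are fraction bits. Fraction positions are numbered from $0$ at the least significant end. In $[1,2)$, the **unit in the last place (ulp)** is $u=2^{-n}$. Exponents have $O(\log p)$ bits. Rounding is to nearest, and we exclude exceptions. Logarithms are base 2, and $\mathbf e(x)=\exp(2\pi ix)$.

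### 2.2 Checker Notation

A checker receives operands $A,B$, a claimed result $C$, and an $h$-bit **hint**. It may use random bits, which are drawn after the hint is chosen. A **$g$-checker with error $\varepsilon$** meets two conditions.

- If $C$ is correctly rounded, some hint makes the checker accept with probability at least $1-\varepsilon$.
- If $C$ is more than $(\frac12+2^{-g})\,\mathrm{ulp}(C)$ from the true result, every hint is accepted with probability at most $\varepsilon$.

An **exact checker** meets the second condition for every incorrect $C$. It is a $g$-checker for every $g$.

### 2.3 Sites

Each bit of $A$, $B$ and $C$ is assigned to one **site**, independently of the data. Sites have unlimited computing power, and all of them see the hint and the random bits. They communicate on a shared blackboard. The **communication** $c\ge1$ is the largest number of bits written, including the verdict.

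The **critical bits** are the fraction bits of $A,B,C$ at positions in $[0,g)\cup[n/2-g,\,n/2]$. There are at most $6g+3$ of them.

## 3 Exact Checking and Its Challenges

Sections 5–7 prove the following two theorems. Section 8 converts them into hardware costs.

**Theorem 1.** *There are absolute constants $\delta,\gamma>0$ with the following property. Let $1\le g\le p$ and $0<\varepsilon\le1/3$, and suppose that no site holds more than $\delta g$ critical bits. Then every $g$-checker for multiplication or division with error $\varepsilon$ satisfies*

$$h+c\left(1+\frac{h}{\log(1/\varepsilon)}\right)\ \ge\ \gamma g .$$

**Theorem 2.** *For $1\le g\le p$, multiplication and division have $g$-checkers with error $1/p$ that use no hint and never reject a correct result. They make one pass in a fixed order with $O(g+\log p)$ bits of memory.*

Theorem 1 is the main result. Its proof faces three obstacles.

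### 3.1 Challenge #1: The Checker Is Handed the Answer

The usual reductions hide a hard function in the middle of a product and ignore the upper half. Here the upper half is part of the input, so the players in a reduction must write it down without communicating. This is a real obstacle. If Alice holds $A$, Bob holds $B$, and both know $C$, then Alice can list the few consistent values of $B$, and an equality test finishes the check.

We therefore vary the operands in a direction that leaves their product constant to first order. The hard problem appears at second order, below the last bit of $C$.

### 3.2 Challenge #2: The Designer Chooses the Layout

Section 7 shows how to lay out the bits so that the product is cheap to cut at any one chosen depth. We must pick our depth after seeing the layout. Even then, each player controls only a scattered fraction of the positions. A random common scale factor will smooth out these gaps.

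### 3.3 Challenge #3: The Hint

Guessing the hint gives a protocol that accepts correct results with some probability between about $2^{-h}$ and $1$. To use so weak a guarantee, we need a test function that keeps one sign on the accepting side of the rounding boundary. Our Fourier estimates also require it to have a narrow band of frequencies.

## 4 Basic Facts

We use four facts. Let $V=\sum_{i\in S}\pm2^iv_i$, with fixed signs and independent uniform bits $v_i$, and let $V'$ be an independent copy. The signs do not affect the distribution of $V-V'$, so take them positive. If $|V-V'|<2^j$, then $\lfloor V/2^j\rfloor$ and $\lfloor V'/2^j\rfloor$ differ by at most one. This gives the first fact.

**Fact 1:** $\Pr[|V-V'|<2^j]\le3\cdot2^{-|S\cap[j,\infty)|}$.

Next, let $\Lambda$ be a real random variable with independent copy $\Lambda'$, and let $f\in[0,1]$ be a random variable on the same space as $\Lambda$. The function $\frac{\pi^2}{4}\big(\frac{\sin(\pi\eta\omega/2)}{\pi\eta\omega/2}\big)^2$ is at least $1$ for $|\omega|\le1/\eta$. Its Fourier transform is $\frac{\pi^2}{2\eta}(1-2|x|/\eta)_+$. Integrating against it gives the second fact.

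**Fact 2:** $\displaystyle\int_{|\omega|\le1/\eta}\big|\mathbb E[f\,\mathbf e(\omega\Lambda)]\big|^2d\omega\le\frac5\eta\Pr[|\Lambda-\Lambda'|\le\eta]$.

The other two facts are proved in Appendices A and B.

**Fact 3:** *Let $x$ and $y$ be independent and uniform among the integers whose nonzero binary digits lie in finite sets $S$ and $S'$, respectively. Suppose that $M$ pairs $(i,j)\in S\times S'$ satisfy $i+j=s$, and that $1/8\le|\theta|2^s\le1/2$. Then for all complex functions $F,G$,*

$$\big|\mathbb E[F(x)G(y)\mathbf e(\theta xy)]\big|\le2^{-M/1000}\|F\|\,\|G\|,\qquad\text{where }\|F\|^2=\mathbb E|F(x)|^2 .$$

**Fact 4:** *There is a constant $K\ge1$ such that, for every integer $N\ge2$, some continuous real function $\varphi$ has these properties.*

- *(a) $\varphi(x)=\int\hat\varphi(\xi)\mathbf e(\xi x)\,d\xi$, with $\hat\varphi$ supported in $1/4\le|\xi|\le3/4$.*
- *(b) $\varphi\ge0$ on $[-N,0]$, and $\varphi\ge1$ on $[-2/3,-1/3]$.*
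- *(c) $|\varphi(x)|\le2^{-N}/x^2$ for $x\le-N$.*
- *(d) $|\varphi(x)|\le2^{KN}/(1+x^2)$ for all $x$.*

## 5 Lower Bound for Multiplication

Since $c\ge1$, we may assume that $g$ exceeds any fixed constant. Set

$$\ell=\lfloor g/10^4\rfloor,\qquad m=100\ell,\qquad d=\lfloor n/2\rfloor-5\ell,\qquad\zeta=2^{-12\ell}.$$

### 5.1 A Family of Inputs

Let $t\in[2m,3m)$ be an integer, to be chosen in Section 5.2, and put $\mu=1+2^{-t}$. Let $\lambda$ be a multiple of $2^{-2m}$ in $[9/8,11/8)$. Let $X$, $Y$, $W$ and $Z$ be nonnegative integers of $\ell$, $m$, $m$ and $m+3$ bits. We call their bits $X_i,Y_i,W_i,Z_i$ the **variables**. Define

$$D=Y+2^{m+1}+2^tW+2^{d-t}X+2^dX,$$

$$a=\lambda+u(2^tW+2^dX),\qquad b=\lambda\mu-u(1+D),\qquad z=\lambda^2\mu-u(1+Z).$$

All three are floating point numbers in the interior of $[1,2)$.

The five terms of $D$ occupy disjoint positions. The numbers $\lambda$, $\lambda\mu$ and $\lambda^2\mu$ have no nonzero digit below position $n-7m$, and $n-7m>d+\ell$. Subtracting $u$ turns all those lower digits into ones. Subtracting $uD$ or $uZ$ then complements individual digits, without borrows.

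So each bit of $a,b,z$ either depends only on $\lambda$, or is a copy or complement of one variable. The variables occupy the following bits, all of which are critical.

| Variable | Bits occupied |
|---|---|
| $X_i$ | $a_{d+i},\ b_{d+i},\ b_{d-t+i}$ |
| $W_i$ | $a_{t+i},\ b_{t+i}$ |
| $Y_i$ | $b_i$ |
| $Z_i$ | $z_i$ |

We have $\mu(2^tW+2^dX)=2^tW+W+2^dX+2^{d-t}X$. The terms linear in $X$ therefore cancel in the product:

$$\frac{ab-z}{u}=Z+1-\lambda(2^{m+1}+1+Y-W)-u(2^tW+2^dX)(1+D).\tag{1}$$

Put $\kappa=\mu2^{2d-n}$, so that $2^{-10\ell-1}\le\kappa\le2^{-10\ell+1}$. The last product in Eqn. (1) equals $\kappa X^2$, up to an error of at most $2^{d+\ell+4m+2-n}\le2^{-1000\ell}$.

Present the checker with $(A,B,C)=(a,b,z)$, and let $E=(ab-z)/u-\frac12$. The result is correctly rounded if $-1<E<0$. It is outside the tolerance if $E>2^{1-g}$. By Eqn. (1), $E$ is within $\zeta/2$ of

$$L=Z-\lambda(w_0+Y-W)-\kappa X^2+w_1,\tag{2}$$

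where $w_0=2^{m+1}+1$ and $w_1=\frac12$. Since $2^{1-g}\le\zeta/2$, we obtain:

**(P)** *If $-1+\zeta\le L\le-\zeta$, the result is correctly rounded. If $L>\zeta$, it is outside the tolerance.*

From here on we use only the table, Eqn. (2), property (P), and the bounds $2^{m+1}\le w_0\le2^{m+1}+2$ and $0\le w_1\le1$.

### 5.2 Dividing the Sites Between Two Players

We give each site to Alice or to Bob. A player **owns** a variable if that player has every bit the variable occupies.

**Lemma 1.** *If $\delta$ is small enough, there are a shift $t$, an integer $s\in[0,2\ell-2]$, and a division of the sites with these properties.*

- *(C1) At least $\ell/300$ pairs $(i,j)$ with $i+j=s$ have $X_i$ owned by Alice and $X_j$ owned by Bob.*
- *(C2) For every $0\le j\le m$, each player owns at least $m-j-10^{-6}\ell$ of the variables $Y_i,Z_i$ with $j\le i<m$.*
- *(C3) For each player, there are at least $12\ell$ indices $i$ at which that player owns $W_i$ but not $Y_i$.*

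*Proof.* Each site holds at most $\beta\ell$ critical bits, where $\beta=2\cdot10^4\delta$.

For a given $i$, at most $2\beta\ell$ of the $m$ shifts make $W_i$ share a site with $Y_i$. By averaging, fix a $t$ for which this happens at no more than $2\beta\ell$ indices $i$.

Each $X_i$ shares a site with at most $3\beta\ell$ variables $X_j$. So at least $\ell^2/2$ ordered pairs $(i,j)$ share no site. Fix an $s$ that is the sum of at least $\ell/4$ of these pairs.

Now assign the sites by independent fair coins. The count in (C1) has mean at least $\ell/256$. Each count in (C2) has mean $m-j$. Each count in (C3) has mean at least $(m-2\beta\ell)/8\ge12.4\ell$.

Reassigning a site that holds $k$ occupied bits changes any of these counts by at most $2k$. At most $410\ell$ bits are occupied. By the Efron–Stein inequality, each count has variance at most $\sum k^2\le410\beta\ell^2$. By Chebyshev's inequality, it deviates from its mean by more than $10^{-7}\ell$ with probability $O(\beta)$.

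In (C2) it suffices to control those $j$ that are multiples of $\lfloor10^{-7}\ell\rfloor$. Only a bounded number of counts are then involved, and a union bound succeeds for small $\beta$. ∎

Fix these choices and put $\eta=4\kappa2^s$. Then

$$2^{-10\ell}\le\eta\le2^{-7\ell}.$$

We now define a random input. Set to zero every variable that has no owner, and every $W_i$ whose owner also owns $Y_i$. Choose all other variables independently and uniformly. Every $Y_i$ and $Z_i$ is among these, because it occupies a single bit. Choose $\lambda$ uniformly and independently, and reveal it to both players.

Each player can now write down the input bits at his or her own sites. Subscripts $\mathsf A$ and $\mathsf B$ denote the parts of a word that Alice and Bob own. Put

$$\Lambda_{\mathsf A}=Z_{\mathsf A}-\lambda(Y_{\mathsf A}-W_{\mathsf A}),\qquad\Lambda_{\mathsf B}=Z_{\mathsf B}-\lambda(Y_{\mathsf B}-W_{\mathsf B}).$$

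Eqn. (2) becomes

$$L=(\Lambda_{\mathsf A}-\kappa X_{\mathsf A}^2)+(\Lambda_{\mathsf B}-\kappa X_{\mathsf B}^2)-2\kappa X_{\mathsf A}X_{\mathsf B}+(w_1-\lambda w_0).\tag{3}$$

### 5.3 The Effect of the Random Scale Factor

The random $\lambda$ smooths both $L$ and each player's share of it.

**Lemma 2.** *For every interval $I$ with $\zeta\le|I|\le1$, we have $\Pr[L\in I]\le2|I|\,2^{-m-3}$. If also $I\subseteq[-1,0]$, then $\Pr[L\in I]\ge\frac12|I|\,2^{-m-3}$.*

*Proof.* Fix $X,Y,W$, and put $w=w_0+Y-W\in[2^m,2^{m+2}]$. Then $L=Z-V$, where $V=\lambda w+\kappa X^2-w_1$ lies in $[1,2^{m+3}-1]$. Since $Z$ is uniform on the integers in $[0,2^{m+3})$,

$$\Pr[L\in I]\le2^{-m-3}\sum_{j\in\mathbb Z}\Pr[V\in j-I],$$

with equality when $I\subseteq[-1,0]$.

The variable $V$ is uniform on an arithmetic progression with step $\sigma=w2^{-2m}\le\zeta/4$ and $w/(4\sigma)$ terms. At most $w/4+2$ of the intervals $j-I$ meet its span, and at least $w/4-3$ lie inside the span. Each interval contains at most $|I|/\sigma+1$ terms, and each interval inside the span contains at least $|I|/\sigma-1$. So the sum lies between $|I|/2$ and $2|I|$. ∎

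For fixed $\lambda$, let $P_{\mathsf A}(\lambda)$ be the probability that two independent samples of $\Lambda_{\mathsf A}$ are within $\eta$ of each other. Define $P_{\mathsf B}(\lambda)$ in the same way.

**Lemma 3.** *Both $\mathbb E_\lambda P_{\mathsf A}$ and $\mathbb E_\lambda P_{\mathsf B}$ are at most $400m\,2^{\ell/10^6}\,\eta2^{-m}$.*

*Proof.* We treat Alice. Let $\Delta$ and $\Delta_Z$ be the differences between the two samples of $Y_{\mathsf A}-W_{\mathsf A}$ and of $Z_{\mathsf A}$. They are independent of each other and of $\lambda$. Each position of $Y_{\mathsf A}-W_{\mathsf A}$ carries at most one random bit, so Fact 1 applies to both. We must bound the probability that $|\Delta_Z-\lambda\Delta|\le\eta$.

*Case 1: $\Delta=0$.* Then $\Delta_Z=0$ too. By (C2) and (C3), the two differences involve at least $m+11\ell$ random bits per sample. This case has probability at most $2^{-m-11\ell}\le\eta2^{-m}$.

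*Case 2: $2^{j-1}\le|\Delta|<2^j$, where $1\le j\le m$.* Then we need $|\Delta_Z|<2^{j+1}$. By Fact 1 and (C2), these size conditions hold with probability at most $18\cdot2^{-(m-j)+\ell/10^6}$.

Given $\Delta$ and $\Delta_Z$, the factor $\lambda$ must lie in an interval of length at most $4\eta2^{-j}$. This has probability at most $4(4\eta2^{-j}+2^{-2m})\le20\eta2^{-j}$. So each $j$ contributes at most $360\cdot2^{\ell/10^6}\eta2^{-m}$. Summing the cases proves the lemma. ∎

### 5.4 Short Protocols Have Small Correlation

Take $\varphi$ from Fact 4 with $N=h+7$, and put $\nu=\eta2^{-m-3}$.

Fix $\lambda$. Let $f_{\mathsf A}$ and $f_{\mathsf B}$ be 0/1 functions of Alice's and Bob's variables. Define

$$F_\omega(X_{\mathsf A})=\mathbf e(-\omega\kappa X_{\mathsf A}^2)\;\mathbb E[f_{\mathsf A}\,\mathbf e(\omega\Lambda_{\mathsf A})\mid X_{\mathsf A}],$$

and define $G_\omega(X_{\mathsf B})$ likewise. By Eqn. (3),

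$$\big|\mathbb E[f_{\mathsf A}f_{\mathsf B}\,\mathbf e(\omega L)]\big|=\big|\mathbb E[F_\omega(X_{\mathsf A})G_\omega(X_{\mathsf B})\,\mathbf e(-2\kappa\omega X_{\mathsf A}X_{\mathsf B})]\big|.$$

Now $\varphi(L/\eta)=\eta\int\hat\varphi(\eta\omega)\mathbf e(\omega L)\,d\omega$. On the support of the integrand, $2\kappa|\omega|2^s=\eta|\omega|/2$ lies in $[1/8,3/8]$. So Fact 3 applies, with $M\ge\ell/300$ by (C1). Also $|\hat\varphi|\le\pi2^{KN}$ by Fact 4(d). Hence

$$\big|\mathbb E[f_{\mathsf A}f_{\mathsf B}\,\varphi(L/\eta)]\big|\le\pi2^{KN}2^{-\ell/300000}\,\eta\int_{|\omega|\le1/\eta}\frac{\|F_\omega\|^2+\|G_\omega\|^2}{2}\,d\omega .$$

Apply Fact 2 for each value of $X_{\mathsf A}$ and of $X_{\mathsf B}$. The right side is then at most

$$8\cdot2^{KN}2^{-\ell/300000}\big(P_{\mathsf A}(\lambda)+P_{\mathsf B}(\lambda)\big).$$

Consider a randomized protocol with communication $c'$, and let $\alpha$ be its acceptance probability as a function of the input. Once $\lambda$ and the random bits are fixed, its accepting indicator is a sum of at most $2^{c'}$ products $f_{\mathsf A}f_{\mathsf B}$, one for each accepting transcript. Averaging and using Lemma 3 gives

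$$\mathbb E[\alpha\,\varphi(L/\eta)]\le O(\ell)\cdot2^{\,c'+KN-2\ell/10^6}\,\nu .\tag{4}$$

### 5.5 A Checker Has Large Correlation

If $\ell<(K+2)N$, then $h=\Omega(g)$ and the theorem holds. Assume otherwise.

Run the checker an odd number $r$ of times with the same hint and fresh random bits, and take the majority. The error is at most $(4\varepsilon(1-\varepsilon))^{r/2}\le\varepsilon^{r/20}$. Some $r=O(1+h/\log(1/\varepsilon))$ makes this at most $2^{-(K+2)N}$.

Now draw the hint uniformly from the shared random bits. This gives a protocol without hints and with communication $c'=rc$. It has $\alpha\ge2^{-h-1}$ on correct results, and $\alpha\le2^{-(K+2)N}$ on results outside the tolerance.

By Lemma 2, $L/\eta$ falls in any unit interval with probability at most $2\nu$. We split $\mathbb E[\alpha\,\varphi(L/\eta)]$ into four ranges, using (P) and Fact 4.

1. *$-N\eta\le L\le0$.* Here $\varphi\ge0$. The subrange $[-2\eta/3,-\eta/3]$ has probability at least $\nu/6$. On it, the result is correct and $\varphi\ge1$. The contribution is at least $2^{-h}\nu/12$.
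2. *$L<-N\eta$.* The contribution has magnitude at most $2\nu\,2^{-N}\sum_{j\ge N}j^{-2}\le2^{-h}\nu/64$.
3. *$0<L\le\zeta$.* This range has probability at most $2\nu\zeta/\eta\le2^{1-\ell}\nu$. The contribution has magnitude at most $2^{KN+1-\ell}\nu\le2^{-h}\nu/64$.
4. *$L>\zeta$.* The result is outside the tolerance. The contribution has magnitude at most $2^{-2N}\cdot2\nu\sum_{j\ge0}(1+j^2)^{-1}\le2^{-h}\nu/64$.

The total is at least $2^{-h}\nu/32$. Comparing with Eqn. (4),

$$rc+h+KN\ge2\cdot10^{-6}\ell-O(\log\ell).$$

Since $N=h+7$ and $r=O(1+h/\log(1/\varepsilon))$, this is the inequality of Theorem 1.

> **Summary:** Theorem 1 holds for multiplication. Without hints, the checker must communicate $\Omega(g)$ bits.

## 6 Lower Bound for Division

RPC checks a quotient in reverse, by multiplying it by the divisor [1]. The same reversal transfers our lower bound.

Use the numbers $a,b,z$ of Section 5.1, but present $(A,B,C)=(z,b,a)$. Define

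$$E=\frac{ab-z}{u}-\frac b2=\frac bu\Big(a-\frac u2-\frac zb\Big).$$

Since $1<b<2$, the condition $-1<E<0$ implies $|a-z/b|<u/2$. The condition $E>2^{1-g}$ implies $a-z/b>(\frac12+2^{-g})u$.

Also, $b/2$ differs from $\lambda\mu/2$ by less than $2^{-1000\ell}$. So $E$ is within $\zeta/2$ of Eqn. (2), now with

$$w_0=2^{m+1}+1+\mu/2,\qquad w_1=1 .$$

These constants satisfy the required bounds, and (P) holds. Sections 5.2–5.5 apply without change.

> **Summary:** Theorem 1 holds for division.

## 7 A Matching Checker

We now prove Theorem 2. The construction adapts known residue techniques (see Section 9).

### 7.1 The Test

Treat significands as integers in $[2^n,2^{n+1})$. Let $(x,y,z)$ be the significands of $(A,B,C)$ for multiplication, and of $(C,B,A)$ for division. Reject if the sign is wrong.

The exponents determine an integer $\sigma$ such that, with $R=xy-2^\sigma z$, the error of $C$ in ulps is $|R|/2^\sigma$ for multiplication and $|R|/y$ for division. Reject if $|\sigma-n|>2$, since $C$ is then incorrect. A correct result has $|R|\le2^{n+1}$.

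Let $v=\max(0,\,n-g-\lceil\log p\rceil-6)$ and $G=n+3-v=O(g+\log p)$. Define

$$T=\sum_{i+j\ge v}x_iy_j2^{i+j},\qquad J=\frac{T-2^\sigma z}{2^v}\in\mathbb Z .$$

Then $0\le xy-T\le v2^v\le2^{n-g-6}$. A correct result has $|J|<2^{G-1}$.

Let $J'$ be the representative of $J$ modulo $2^G$ in $[-2^{G-1},2^{G-1})$. The checker rejects unless $J\equiv J'\pmod q$, where the random source supplies a uniformly chosen prime $q$ among the first $\Theta(p^2)$ odd primes. A nonzero $J-J'$ has $O(p)$ prime factors. For a suitable constant, it therefore passes with probability at most $1/p$.

If $J=J'$, then $2^vJ'$ is within $2^{n-g-6}$ of $R$. Together with the leading $g+6$ bits of $y$, this determines the error of $C$ to within $2^{-g-2}$ ulp. The checker accepts when this estimate is at most $\frac12+2^{-g-1}$. So it always accepts a correct result, and it accepts a result outside the tolerance with probability at most $1/p$.

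### 7.2 Computing the Residues

Put $x_i$, $y_{v-i}$ and $z_i$ in **slot** $i$, treating missing digits as zero. For an interval $I$ of slots, define

$$P_I=\sum_{i\in I}x_i2^i,\qquad Q_I=\sum_{i\in I}y_{v-i}2^{v-i},\qquad T_I=\sum_{\substack{i,i'\in I\\ i\ge i'}}x_iy_{v-i'}2^{v+i-i'}.$$

Over all slots, $T_I=T$. If $I'$ immediately follows $I$, then

$$T_{I\cup I'}=T_I+T_{I'}+P_{I'}Q_I .$$

The **record** of $I$ holds:

- the residues modulo $q$ of $P_I$, $Q_I$, $T_I$, and the part of $z$ in $I$;
- the value $T_I/2^v$ modulo $2^G$;
- the contents of the first and last $G$ slots of $I$;
- any of the lowest five bits of $z$ and leading $g+6$ bits of $y$ that lie in $I$.

Only terms with $i-i'<G$ affect $T_I/2^v$ modulo $2^G$. So the records of adjacent intervals determine the record of their union. A record has $O(g+\log p)$ bits, and the record of all slots determines the test. Adding one slot at a time gives the one-pass checker.

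> **Summary:** Theorem 2 holds. Cutting the slot order into a bounded number of sites also gives communication $O(g+\log p)$. For $h=0$ and $g\ge\log p$, Theorem 1 is therefore tight.

## 8 Area, Time, and Memory Overheads

### 8.1 Area and Time

In Thompson's model [4], a chip is a rectangle of $\mathcal A$ unit cells and runs for $\mathcal T$ steps. A bounded number of wires cross each cell boundary, and each wire carries one bit per step. Each bit of $A,B,C$ enters once, at a cell and time fixed in advance. A cell receives at most one such bit per step. We let every cell see the hint and the random bits for free.

**Corollary 1.** *For $1\le g\le p$, a chip that is a $g$-checker for multiplication or division with error $1/3$ has $(h+1)^2\mathcal A\mathcal T^2=\Omega(g^2)$. In particular, an exact checker with $h=O(1)$ has $\mathcal A\mathcal T^2=\Omega(p^2)$.*

*Proof.* If one cell receives more than $\delta g/2$ critical bits, then $\mathcal T>\delta g/2$ and we are done.

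Otherwise, list the cells column by column, with columns parallel to the shorter side. Cut the list into $O(1/\delta)$ groups, each receiving at most $\delta g$ critical bits. Each cut crosses $O(\sqrt{\mathcal A})$ wires. Taking the groups as sites gives $c=O(\sqrt{\mathcal A}\,\mathcal T)$. Theorem 1 gives $(h+1)c=\Omega(g)$. ∎

In contrast, suppose $g=O(\log p)$, and merge the records of Section 7.2 up a balanced binary tree. Each node needs polylogarithmic area and time, with powers of two modulo $q$ obtained by repeated squaring. The standard H-tree layout then gives $\mathcal A\mathcal T^2\le p\,(\log p)^{O(1)}$.

So every error above $\frac12+1/p$ ulp can be caught, with high probability, at nearly linear cost. Closing the remaining gap raises the cost to quadratic.

### 8.2 Memory

**Corollary 2.** *Let $1\le g\le p$. Suppose a $g$-checker for multiplication or division has error $1/3$, uses no hint, and makes $r$ passes over the input in the same fixed order with $S\ge1$ bits of memory. Then $rS=\Omega(g)$. For $\log p\le g\le p$, the optimal one-pass memory is $\Theta(g)$.*

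*Proof.* Cut the order into $O(1/\delta)$ stretches with at most $\delta g$ critical bits each. Passing the memory between stretches costs $O(rS)$ bits. Apply Theorems 1 and 2. ∎

### 8.3 Rounding Information

Under the site condition of Theorem 1, an exact checker with error $1/p$ and communication $O(\log p)$ needs $h=\Omega(p)$ hint bits. Thus a checker of residue-code width cannot be made exact by passing it guard, round and sticky bits that it does not trust. Up to a constant factor, it needs as many bits as the multiplier discards.

## 9 Related Work

The closest hardware schemes are RPC [1] and the partial duplication of Kito, Akimoto, and Takagi [3], which detects errors above one ulp with a truncated multiplier. Both leave some small errors undetected. Corollary 1 shows that, in its model, this is unavoidable for any checker that is asymptotically cheaper than a multiplier.

Brent and Kung [5] proved $\mathcal A\mathcal T^2=\Omega(p^2)$ for computing a product, and Mehlhorn and Preparata [6] attained that bound. For verifying an exact product, lower bounds are known for deterministic chips [7] and for branching programs with very small error [9]. Ablayev and Karpinski [8] showed that randomization makes this verification easy, although computing bits of the product stays hard. Theorem 1 shows that rounding removes this benefit of randomization. We know of no earlier bounded-error lower bound, valid for all layouts, for verifying a rounded product.

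Wegener and Woelfel [10] compute the middle bit of a product with logarithmic memory and logarithmically many reads of each bit. Their model is not restricted to one fixed reading order, as Corollary 2 is. Theorem 2 is a routine combination of ideas from that line of work, from residue checking of truncated operations [11], and from verification of modular polynomial products [12].

The lower bound also draws on earlier ideas.

- Hatami, Hosseini, and Lovett [13] used Fourier analysis to show that comparing a short sum of products with a threshold is hard for one specific two-party partition.
- The treatment of hints follows Klauck's one-sided smooth discrepancy method [14].
- Lemma 3 is a discrete form of Kaufman's argument for Marstrand's projection theorem [15].
- Fact 3 is an elementary fractal uncertainty estimate, in the spirit of Dyatlov and Jin [16].
- Appendix B uses the cosine-of-a-square-root function familiar from Chebyshev and Kaiser windows.

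## 10 Conclusions

When each input bit enters a chip once, at a fixed place and time, exact checking of a rounded product or quotient costs $\Omega(p^2)$ in area × time², even with randomness. A tolerance only slightly above half an ulp reduces this to nearly linear.

Two cases remain open. One is square root, where our family of inputs is unavailable because the two factors must be equal. The other is chips that receive each input bit at several places.

## Appendix A: Proof of Fact 3

We may take $\theta>0$. Put $\tau=\theta2^s\in[1/8,1/2]$, and define

$$k(w)=|\mathbb E_x\,\mathbf e(\theta xw)|=\prod_{i\in S}|\cos(\pi\theta2^iw)|.$$

Apply Cauchy–Schwarz in $x$, and then use $|G(y)G(y')|\le\frac12(|G(y)|^2+|G(y')|^2)$. This gives

$$\big|\mathbb E[F(x)G(y)\mathbf e(\theta xy)]\big|^2\le\|F\|^2\|G\|^2\max_{y'}\mathbb E_y\,k(y-y').$$

Keep $M'\ge M/2$ of the given pairs whose second entries have the same parity. Order them so that $j_1>\dots>j_{M'}$. Fix $y'$ and all digits of $y$ except $y_{j_1},\dots,y_{j_{M'}}$. Bound by $1$ every factor of $k$ except those with $i=s-j_r$ for some $r$.

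The $r$-th remaining factor has the form $|\cos\pi(o+\tau y_{j_r}+\rho)|$. The offset $o$ is determined by $y_{j_1},\dots,y_{j_{r-1}}$. The later digits contribute $\rho$, where

$$0\le\rho\le\tau\left(\tfrac14+\tfrac1{16}+\cdots\right)=\tau/3.$$

A point of $o+[0,\tau/3]$ and a point of $o+\tau+[0,\tau/3]$ differ by an amount in $[2\tau/3,4\tau/3]$. Such an amount is at least $2\tau/3$ from every integer. So one of these two intervals stays at least $\tau/3\ge1/24$ from every integer.

Replace the factor by its supremum over $\rho\in[0,\tau/3]$. It now depends only on $y_{j_1},\dots,y_{j_r}$. Given the earlier digits, its mean is at most $(1+\cos\frac\pi{24})/2=\cos^2\frac\pi{48}$.

Averaging over the digits from last to first gives $\mathbb E_y\,k(y-y')\le(\cos\frac\pi{48})^M\le2^{-M/500}$. Taking square roots proves the fact. ∎

## Appendix B: Proof of Fact 4

For a constant $R>0$, define

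$$H(y)=\frac1{20}\cos\!\Big(\tfrac14\sqrt{(y+1)(y-R)}\Big)\,\frac{\sin(y/4)}{y/4}.$$

This function is entire, real on the real line, and of exponential type at most $1/2$. The last factor has magnitude at most $5/(1+|y|)$.

For $y\le-1$ the square root is real, so $|H(y)|\le1/(4(1+|y|))$. For $-2/3\le y\le0$ the cosine is at least $\cosh(\frac14\sqrt{R/3})$. Fix $R$ so large that $H\ge3$ on this interval. On the whole real line, $|H(y)|\le K_0/(1+|y|)$ for a constant $K_0$.

Set

$$\varphi(x)=-\sin(\pi x)\,Q(x),\qquad Q(x)=H(x/N)^{2N}\prod_{j=1}^N\Big(1+\frac xj\Big).$$

The product has magnitude at most $e^N(1+|x|/N)^N$. Also $(1+|x|/N)^N\ge1+x^2/4$ for $N\ge2$.

*Property (d).* These bounds give $|Q(x)|\le(eK_0^2)^N/(1+x^2/4)$.

*Property (c).* For $x\le-N$, they give $|Q(x)|\le4(e/16)^N/x^2\le2^{-N}/x^2$.

*Property (b).* The sine and the product change sign together at $-1,\dots,-N$, so $\varphi\ge0$ on $[-N,0]$. On $[-2/3,-1/3]$, the product is at least $\frac13\prod_{j=2}^N(1-1/j)=1/(3N)$. There, $\varphi\ge\frac{\sqrt3}{2}\cdot\frac{9^N}{3N}\ge1$.

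*Property (a).* The function $Q$ is square integrable and entire of exponential type at most $1$. By the Paley–Wiener theorem, its Fourier transform is supported in $|\xi|\le1/(2\pi)<1/4$. Multiplying by $\sin(\pi x)$ shifts this support by $\pm1/2$. ∎
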